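\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
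\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\xires}{\widehat{\xi}_n^{\mathrm{res}}}

\begin{document}

\title{Local maxima of the likelihood in reduced-rank multivariate generalised linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymptotic theory for reduced-rank generalised linear models describes the global maximiser of the likelihood, while fitting algorithms search locally. We ask when the two must agree, and find an exact threshold. The population likelihood is free of spurious local maxima for every exponential family if and only if the fitted rank is at least the dimension of the smallest subspace that contains the true row space and satisfies the linearity condition of sufficient dimension reduction. Sufficiency needs no bound on the conditioning of the likelihood, and necessity holds under mild assumptions on the predictors. For categorical responses we give a stable finite-sample version with sample size proportional to the number of predictors. The same linearity condition decides whether one factor of the coefficient matrix may be treated as known when testing the other. When it holds, two sweeps of the alternating algorithm are asymptotically efficient. An example with binary covariates shows what can happen when it fails.
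\end{abstract}

\noindent{\it Keywords:} alternating algorithm; elliptical distribution; exponential family; linearity condition; rank restriction; spurious local maximum

\section{Introduction}

In the multivariate linear model $Y=\beta X+\epsilon$, least squares under the restriction $\rank(\beta)\le d$ is solved by a singular value decomposition [Anderson (1951)]. The problem is not convex, but every local solution is global, whatever the distribution of $X$ [Baldi and Hornik (1989); see also Greenberg and Avron (2025)].

Yee and Hastie (2003) carried the rank restriction over to multivariate generalised linear models (GLMs). There is then no closed form, and they fit $\beta=AB$ by maximising over $A$ and $B$ in turn. Bura, Duarte, Forzani, Smucler and Sued (2017) proved that near-maximisers of the likelihood over the whole restricted parameter space are consistent and asymptotically normal. They also contrasted their standard errors with ad hoc ones, attributed to Yee and Hastie, in which one factor is treated as known.

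Two questions arise from their work. When is a local maximiser, which is what one can hope to compute, the estimator that the theory describes? And when are the ad hoc standard errors actually wrong?

The general results we know of on the first question control the condition number of the criterion. Spurious local optima are absent if the restricted smoothness and strong convexity constants have ratio below two or three, depending on the setting [Ha, Liu and Barber (2020); Zhang, Bi and Lavaei (2021)]. For positive semidefinite matrices they are also absent if the fitted rank exceeds the true rank by a factor of the order of the squared ratio [Zhang (2022)]. Some assumption is needed, since general convex losses do have spurious optima [Trager, Kohn and Bruna (2020)]. In a GLM the ratio can be arbitrarily large when effects are strong, so these results leave the question open. Algorithms for the non-convex problem are studied by She (2013).

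In this paper we (a) determine exactly which fitted ranks exclude spurious local maxima for all exponential families, (b) show that the guarantee is stable and holds with a number of observations proportional to the number of predictors, and (c) characterise the designs for which the ad hoc standard errors give valid tests. The answers involve the linearity condition of Li (1991), and the threshold in (a) involves no condition number.

One step of our argument is the observation of Li and Duan (1989) that, under this condition, the optimiser of a misspecified convex criterion lies in the correct subspace [see also Cook and Li (2002)]. Another is a second order inequality of the kind used by Ha, Liu and Barber (2020). To our knowledge, the resulting description of all local maxima, the rank threshold and the converse statements are new.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product, $\|\cdot\|_{\op}$ is the operator norm, and $\sigma_d$ is the $d$th largest singular value. We write $\row(\beta)$ and $\col(\beta)$ for the row and column spaces of $\beta$, and $P_{\cS}$ for the orthogonal projection onto a subspace $\cS$. Gradients are column vectors. Proofs are collected in Section~\ref{proofs}.

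\section{Local M-estimators under a rank restriction}

Let $\xi=(\beta_1,\nu)$ range over $\Xi=\real^{k_1\times r}\times\Gamma$, where $\Gamma$ is an open convex subset of a Euclidean space. For $1\le d<\min(k_1,r)$ set
\[
\Xi_d=\{\xi\in\Xi:\rank(\beta_1)\le d\}.
\]
Bura et al.\ (2017) work with the subset on which the rank equals $d$. That subset is open in $\Xi_d$, so its local maximisers are among those studied here.

Let $Q$ be a concave, twice continuously differentiable function on $\Xi$, and let $G(\xi)\in\real^{k_1\times r}$ be its gradient with respect to $\beta_1$. Fix a target $\xi_0=(\beta_{01},\nu_0)$ and an orthogonal projection $P$ of $\real^r$, of rank at most $d$, with $\beta_{01}P=\beta_{01}$. Write $\xi P=(\beta_1P,\nu)$.

\begin{condition}\label{CK}
There is a compact convex set $\cK\subset\Xi$ that contains $\xi_0$, is mapped into itself by $\xi\mapsto\xi P$, and contains $\{\xi:Q(\xi)\ge Q(\xi^\circ)\}$ for some point $\xi^\circ=(0,\nu^\circ)$. On $\cK$, $\lambda I\le-\nabla^2Q\le\Lambda I$ with $\lambda>0$.
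\end{condition}

No bound on $\Lambda/\lambda$ is imposed.

\begin{proposition}\label{det}
Under Condition~\ref{CK}, $Q$ attains its maximum over $\Xi_d$. Every local maximiser $\xi$ of $Q$ over $\Xi_d$ lies in $\cK$ and satisfies
\begin{equation}\label{bound}
\lambda\|\xi-\xi_0\|\le\|\nabla Q(\xi_0)\|+\frac{\Lambda}{\lambda}\,\|G(\xi P)(I-P)\|.
\end{equation}
If, in addition,
\begin{equation}\label{unique}
\|\nabla Q(\xi_0)\|+2\Lambda\|\xi-\xi_0\|<\lambda\,\sigma_d(\beta_{01}),
\end{equation}
then $\rank(\beta_1)=d$ and $\xi$ is the unique global maximiser of $Q$ over $\Xi_d$.
\end{proposition}

The last term of \eqref{bound} involves only matrices whose rows lie in the range of $P$. In a GLM it is governed by the regression of the remaining predictors on those in that range.

\section{Local maxima in reduced rank multivariate generalised linear models}

\subsection{The model}

We use the partial reduced rank model of Bura et al.\ (2017). The predictor is $X=(X_1,X_2)\in\real^r\times\real^{p-r}$, where $r=p$ means that $X_2$ is absent. Given $X=x$, the response has density or mass function
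\begin{equation}\label{model}
\exp\{\eta_x^TT(y)-\psi(\eta_x)\}h(y),\qquad
\eta_x=\begin{pmatrix}\overline\eta_1+\beta_1x_1+\beta_2x_2\\ \overline\eta_2\end{pmatrix}.
\end{equation}
The natural parameter space is $\real^{k_1}\times H_2$, with $H_2\subset\real^{k_2}$ open and convex, and $\nabla^2\psi$ is positive definite on it. We take $\nu=(\overline\eta_1,\beta_2,\overline\eta_2)$. The true parameter $\xi_0$ lies in $\Xi_d$, and its rank may be smaller than the fitted rank $d$.

Let $m_\xi=\eta_X^TT(Y)-\psi(\eta_X)$ and $M(\xi)=\E m_\xi$, and let $M_n(\xi)$ be the mean of $m_\xi$ over $n$ independent copies of $(X,Y)$.

We always assume that $X$ has a finite non-singular covariance matrix. Standardising $X_2$, and replacing $X_1$ by its standardised least squares residual on $(1,X_2)$, is a linear reparametrisation that preserves the rank of $\beta_1$. We therefore take
\[
\E X=0,\qquad \var(X)=I_p,\qquad\text{and write}\qquad \cB=\row(\beta_{01})\subset\real^r .
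\]

\begin{condition}\label{reg}
For every compact $\cK\subset\Xi$, $\E\sup_{\xi\in\cK}\{|m_\xi|+\|\nabla m_\xi\|+\|\nabla^2m_\xi\|\}<\infty$.
\end{condition}

This follows from the integrability assumptions of Bura et al.\ (2017). It is automatic if $k_2=0$ and $\nabla^2\psi$ is bounded, and in particular if the response takes finitely many values.

The alternating algorithm can be described without normalising the factors. A \emph{column step} maximises the criterion over all $\xi'$ with $\col(\beta_1')\subset\col(\beta_1)$, where $\beta_1$ is the current value. A \emph{row step} does the same with row spaces. Each step is an ordinary GLM fit. A \emph{sweep} is a column step followed by a row step.

\subsection{The rank threshold}

For a subspace $\cS\subset\real^r$, let $V_{\cS}=(P_{\cS}X_1,X_2)$. We say that $\cS$ satisfies the \emph{linearity condition} if
\begin{equation}\label{lc}
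\E(X_1\mid V_{\cS})=P_{\cS}X_1 .
\end{equation}
Before standardisation, this says that the regression of $X_1$ on the chosen linear combinations and on $X_2$ is affine. For $r=p$ it is the condition of Li (1991). Define
\[
\cE(\cS)=\bigl\{\E[g(V_{\cS})X_1]:\ \E g(V_{\cS})^2<\infty\bigr\}.
\]
This subspace contains $\cS$ and increases with $\cS$. A vector $w$ is orthogonal to it if and only if $\E(w^TX_1\mid V_{\cS})=0$, so \eqref{lc} is equivalent to $\cE(\cS)=\cS$. Hence the sequence $\cB\subset\cE(\cB)\subset\cE(\cE(\cB))\subset\cdots$ stops at the smallest subspace that contains $\cB$ and satisfies \eqref{lc}.

\begin{definition}
This smallest subspace is the linearity hull $\cH(\cB)$ of $\cB$.
\end{definition}

The hull depends only on $\cB$ and the law of $X$. The next condition is used only for converse statements.

\begin{condition}\label{conv}
(a) Either $r=p$ or $\pr(P_{\cB}X_1=0)=0$. (b) $\E\exp(t\|X\|)<\infty$ for some $t>0$.
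\end{condition}

Our main result is the following.

\begin{theorem}\label{main}
Fix the law of $X$, a subspace $\cB$ and a fitted rank $d$, with $1\le\dim\cB\le d<r$.
\begin{enumerate}
\item[(i)] Suppose $d\ge\dim\cH(\cB)$. In every model \eqref{model} with $\row(\beta_{01})=\cB$ that satisfies Condition~\ref{reg}, $\xi_0$ is the only local maximiser of $M$ over $\Xi_d$. The largest distance from $\xi_0$ to a local maximiser of $M_n$ over $\Xi_d$ tends to zero almost surely and is $O_p(n^{-1/2})$. If also $d=\dim\cB$, then almost surely, for all large $n$, $M_n$ has exactly one local maximiser $\xires$ over $\Xi_d$. It has rank $d$ and is the global maximiser.
\item[(ii)] Suppose $d<\dim\cH(\cB)$ and Condition~\ref{conv} holds. There are an exponential family on finitely many points, with $k_1=d+1$ and $k_2=0$, a true parameter with $\row(\beta_{01})=\cB$, and a closed ball $\cO$ not containing $\xi_0$, such that $M$ has a local maximiser over $\Xi_d$ of rank $d$ in the interior of $\cO$. Almost surely, for all large $n$, so does $M_n$, and the alternating algorithm never leaves $\cO$ when started in a certain fixed non-empty open subset of $\Xi_d$.
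\end{enumerate}
Condition~\ref{conv}(b) is not needed in (ii) when $r=p$ and $d=\dim\cB$.
\end{theorem}

Part (i) concerns the whole unbounded parameter space. When $d=\dim\cB$, it shows that any local maximiser one finds is eventually the estimator whose distribution was derived by Bura et al.\ (2017).

\begin{corollary}\label{ell}
Let $r=p$ and $1\le d<p$. Then $X$ is elliptically distributed if and only if, in every model \eqref{model} of true rank $d$ that satisfies Condition~\ref{reg}, every local maximiser of $M$ over $\Xi_d$ is global.
\end{corollary}

\begin{remark}
If $X_1$ given $X_2$ is normal with affine mean and constant covariance, every subspace is its own hull, whatever the law of $X_2$. At the other extreme, if $r=p$ and $X$ takes finitely many values, then $u^TX$ determines $X$ for almost every $u$. Thus $\cH(\cB)=\real^p$ for almost every $\cB$, and no rank restriction is safe for all families. For an intermediate case, take $X=(N_1,(N_1^2-1)/\sqrt2,N_3,\ldots,N_p)$ with independent standard normal $N_j$, and let $\cB$ be the first coordinate axis. The hull is the plane of the first two coordinates. A fit of rank one can have spurious maxima, and a fit of rank two cannot.
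\end{remark}

\subsection{Many predictors and approximate linearity}

The family in Theorem~\ref{main}(ii) depends on the design. For a fixed family and bounded parameters, a small departure from \eqref{lc} is harmless. We measure the departure by
\[
\Delta(\cS)^2=\bigl\|\var\{\E(X_1\mid V_{\cS})-P_{\cS}X_1\}\bigr\|_{\op}.
\]

\begin{theorem}\label{finite}
Let the response take finitely many values, with $k_2=0$. Assume that $\|\xi_0\|\le R$ and $\E\exp\{(v^TX)^2/R^2\}\le2$ for all unit vectors $v$. Let $\cS\supset\cB$ have dimension at most $d$. There is a constant $C$, depending only on the family and on $R$, such that for $t\ge1$ and $n\ge C(p+t)$ the following holds with probability at least $1-e^{-t}$. Every local maximiser $\xi$ of $M_n$ over $\Xi_d$ satisfies
\[
\|\xi-\xi_0\|\le C\varepsilon,\qquad \varepsilon=\Delta(\cS)+\sqrt{(p+t)/n},
\]
and if $\sigma_d(\beta_{01})>C\varepsilon$ there is exactly one local maximiser.

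If $r=p$ and the coordinates of $X$ are independent, the same holds with $\Delta(\cS)$ replaced by $\{\sum_j(P_{\cS})_{jj}^2\}^{1/2}$.
\end{theorem}

The last quantity is of order $d/\sqrt p$ when the diagonal entries of $P_{\cS}$ are of comparable size. The theorem therefore covers the reduced rank multinomial logit model with many independent binary predictors whose effects are spread out, even when their combined effect is strong.

\subsection{Standard errors and the alternating algorithm}

In this subsection $\rank(\beta_{01})=d$ and Condition~\ref{reg} holds. Let $J=-\nabla^2M(\xi_0)$. Give the space of parameter directions $z=(z_{\beta_1},z_\nu)$ the inner product $z^TJz'$, and set
\[
\cT_{\col}=\{z:\col(z_{\beta_1})\subset\col(\beta_{01})\},\qquad
\cT_{\row}=\{z:\row(z_{\beta_1})\subset\cB\},\qquad \cT_0=\cT_{\col}\cap\cT_{\row}.
\]
The tangent space of $\Xi_d$ at $\xi_0$ is $\cT=\cT_{\col}+\cT_{\row}$. Let $\Pi_{\col}$, $\Pi_{\row}$ and $\Pi$ be the $J$-orthogonal projections onto $\cT_{\col}$, $\cT_{\row}$ and $\cT$.

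The asymptotic covariance found by Bura et al.\ (2017) is $\Pi J^{-1}$. Treating $A$ as known in $\beta_1=AB$, with $B$ unconstrained, gives $\Pi_{\col}J^{-1}$ instead. Treating $B$ as known gives $\Pi_{\row}J^{-1}$. We call these the \emph{conditional} covariances. Put
\[
\rho=\max\bigl\{\|\Pi_{\row}z\|_J^2:\ z\in\cT_{\col},\ z\perp\cT_0,\ \|z\|_J=1\bigr\}\in[0,1).
\]
This is the squared cosine of the Friedrichs angle between $\cT_{\col}$ and $\cT_{\row}$. It is symmetric in the two spaces, and it vanishes exactly when $\Pi_{\col}$ and $\Pi_{\row}$ commute [Deutsch (2001, Chapter 9)].

If the $j$th predictor has no effect, then $\beta_{01}e_j=0$, and the tested quantity $\beta_1e_j$ is a linear function of $\beta_1(I-P_{\cB})$. Likewise, the hypothesis that a response is unaffected concerns $(I-P_{\col(\beta_{01})})\beta_1$.

\begin{theorem}\label{se}
\begin{enumerate}
\item[(i)] For every real linear function of $\beta_1(I-P_{\cB})$, the true asymptotic variance is between $1$ and $1/(1-\rho)$ times the conditional variance with $A$ known, and the upper bound is attained. The same holds for $(I-P_{\col(\beta_{01})})\beta_1$ with $B$ known.
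\item[(ii)] If $\cB$ satisfies the linearity condition, then $\rho=0$.
\item[(iii)] Conversely, under Condition~\ref{conv}(a), if $\rho=0$ in every model with $\row(\beta_{01})=\cB$, then $\cB$ satisfies the linearity condition. If $r=p$ and Condition~\ref{conv}(b) holds, it is enough to consider multinomial logit models with $d+2$ categories.
\end{enumerate}
\end{theorem}

Thus under linearity the ad hoc standard errors give asymptotically correct tests of both kinds of hypotheses, for any $d$. Orthogonality of parameter blocks is known to speed up alternating algorithms locally [Smyth (1996)]. Here the effect is global.

\begin{proposition}\label{alg}
Let $\cB$ satisfy the linearity condition. Fix any starting value of rank $d$ for which the column step applied to $M$ returns a matrix of rank $d$. Then one sweep applied to $M$ ends at $\xi_0$. If $\E\|\nabla m_\xi\|^2<\infty$ for every $\xi$, then one sweep applied to $M_n$ gives $\xi_0+O_p(n^{-1/2})$, and two sweeps give $\xires+o_p(n^{-1/2})$.
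\end{proposition}

For $d=1$ the proviso excludes only a hyperplane of starting vectors $A$. Indeed, the column step returns zero only if $A^TG=0$, where $G\neq0$ is the gradient of $M$ at the best fit with $\beta_1=0$.

\section{Example: three categories and two binary covariates}\label{example}

The failures described above occur in the ordinary multinomial logit model. We use unstandardised predictors here. Let $(x_1,x_2)$ equal $(0,0)$, $(1,0)$ and $(0,1)$ with probabilities $0.9$, $0.05$ and $0.05$, and write $x_\pm=x_1\pm x_2$. The true model has rank one:
\[
\log(p_1/p_3)=-3+3x_-,\qquad \log(p_2/p_3)=-3-3x_- .
\]
Write a general pair of log odds as $(\phi_++\phi_-,\ \phi_+-\phi_-)$, with
\[
\phi_+=\alpha_++b_{11}x_++b_{12}x_-,\qquad \phi_-=\alpha_-+b_{21}x_++b_{22}x_- .
\]
The corresponding sufficient statistics are $1\{Y\ne3\}$ and $1\{Y=1\}-1\{Y=2\}$, and the rank restriction is $b_{11}b_{22}=b_{12}b_{21}$. The true values of $\pr(Y\neq3\mid x)$ at $x_+=0$ and $x_+=1$ are
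\[
q_0=\frac{2e^{-3}}{1+2e^{-3}},\qquad q_1=\frac{1+e^{-6}}{2+e^{-6}}.
\]
Put $w_0=0.9q_0$, $w_1=0.1q_1$, $\tau=\tanh3$ and $s=\log\cosh3$.

Consider the point with $\alpha_+=-3$, $b_{11}=s$ and all other coordinates zero. It reproduces $q_0$ and $q_1$. The only non-zero derivative of $M$ there is $\partial M/\partial b_{22}=w_1\tau$. Near this point the restriction reads $b_{22}=b_{12}b_{21}/b_{11}$, so the point is stationary. The second order terms in $(\alpha_+,b_{11})$ are negative definite and separate from the others. After maximising over $\alpha_-$, the others are
\[
-\frac12w_1(1-q_1)b_{12}^2-\frac12\,\frac{w_0w_1}{w_0+w_1}\,b_{21}^2+\frac{w_1\tau}{s}\,b_{12}b_{21}.
\]
This form is negative definite, because
\[
\tau^2\approx0.99\;<\;1.65\approx s^2(1-q_1)\frac{w_0}{w_0+w_1}.
\]
The point is therefore a strict local maximiser. According to it, each covariate multiplies both odds by about ten. In truth each covariate divides one of the two odds by about twenty.

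Now consider $b_{21}$, which is zero at the true parameter. Treating $A$ as known sets $b_{11}=b_{12}=0$. At the true parameter, the information for $(\alpha_-,\ \alpha_-+b_{21},\ b_{12})$ separates from that for the other coordinates and equals
\[
\begin{pmatrix}w_0&0&0\\0&w_1(1-q_1\tau^2)&w_1\tau(1-q_1)\\0&w_1\tau(1-q_1)&w_1(1-q_1)\end{pmatrix}.
\]
The conditional and true asymptotic variances of $\widehat b_{21}$ are therefore
\[
\frac1{w_0}+\frac1{w_1(1-q_1\tau^2)}\approx51.9
\qquad\text{and}\qquad
\frac1{w_0}+\frac1{w_1(1-\tau^2)}\approx2037 .
\]
Even at the global maximiser, the conditional standard error is too small by a factor of about $6.3$. A nominal $5\%$ test based on it has asymptotic size about $75\%$.

\section{Discussion}

A reduced-rank GLM is a model for $Y$ given $X$, and the limit theory of its global maximiser asks little of $X$ beyond moments. The shape of the distribution of $X$ matters once the estimator has to be computed, or one factor is held fixed for inference. Under the linearity condition every exponential family behaves in both respects as the normal linear model does. Without it, the covariance of Bura et al.\ (2017) can differ greatly from the conditional one. The number $\rho$ can be evaluated from the fitted information matrix and gives the worst discrepancy.

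Theorem~\ref{main} also explains how raising the fitted rank helps. The rank needed to protect against all families is set by the design and the true row space, and it does not grow with the strength of the effects.

Two cases remain open. We have not found the exact threshold for a single prescribed family; for the multinomial logit, Theorem~\ref{finite} and Section~\ref{example} give partial answers in the two directions. We have also not treated a fitted rank below the true one.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{det}]
The maximum over the compact set $\cK\cap\Xi_d$, which contains $\xi^\circ$, is a maximum over $\Xi_d$.

Let $\xi$ be a local maximiser and write $G=G(\xi)$. The sets over which a row step and a column step from $\xi$ maximise are convex subsets of $\Xi_d$ that contain $\xi$ and $\xi^\circ$. By concavity, $\xi$ maximises $Q$ over both. Hence $Q(\xi)\geq Q(\xi^\circ)$, so $\xi\in\cK$. Moreover the gradient in $\nu$ vanishes, and
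\begin{equation}\label{stat}
\beta_1^TG=0,\qquad G\beta_1^T=0 .
\end{equation}

The first equation gives $\langle G,\beta_1(I-P)\rangle=0$. Strong concavity between $\xi$ and $\xi P$ then yields $\lambda\|\beta_1(I-P)\|^2\le\langle G(\xi P),\beta_1(I-P)\rangle$, so
\begin{equation}\label{step1}
\lambda\|\beta_1(I-P)\|\le\|G(\xi P)(I-P)\|.
\end{equation}

We next show that
\begin{equation}\label{step2}
\|GP\|\le\Lambda\|\beta_1(I-P)\|.
\end{equation}
If $\rank(\beta_1)<d$, any matrix of rank one may be added to $\beta_1$, so $G=0$. Assume then that $\rank(\beta_1)=d$ and $G\ne0$. Let $u,v$ be singular vectors of $\beta_1$ for $\sigma=\sigma_d(\beta_1)$, and let $u',v'$ be leading singular vectors of $G$. By \eqref{stat}, $u'\perp\col(\beta_1)$ and $v'\perp\row(\beta_1)$. The curve
\[
t\mapsto\beta_1-\sigma uv^T+\sigma(u+tu')(v+tv')^T
\]
has rank at most $d$. The second derivative of $Q$ along it at $t=0$ is at least $2\sigma\|G\|_{\op}-2\Lambda\sigma^2$. Therefore $\|G\|_{\op}\le\Lambda\sigma$.

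Let $P'$ project onto $\row(\beta_1)$. Then $GP=G(I-P')P$, and
\[
\|(I-P')P\|^2=\rank(P)-\mathrm{tr}(PP')\le d-\mathrm{tr}(PP')=\|P'(I-P)\|^2\le\sigma^{-2}\|\beta_1(I-P)\|^2 .
\]
This proves \eqref{step2}.

Since $\beta_{01}(I-P)=0$ and $\langle G,\beta_1(I-P)\rangle=0$, we have $\langle G,\beta_1-\beta_{01}\rangle=\langle GP,\beta_1-\beta_{01}\rangle$. Hence
\[
\lambda\|\xi-\xi_0\|^2\le\langle\nabla Q(\xi_0)-\nabla Q(\xi),\xi-\xi_0\rangle\le\{\|\nabla Q(\xi_0)\|+\|GP\|\}\,\|\xi-\xi_0\| .
\]
Together with \eqref{step1} and \eqref{step2}, this gives \eqref{bound}.

Under \eqref{unique},
\[
\|G\|_{\op}\le\|\nabla Q(\xi_0)\|+\Lambda\|\xi-\xi_0\|<\lambda\{\sigma_d(\beta_{01})-\|\xi-\xi_0\|\}\le\lambda\sigma_d(\beta_1).
\]
So $\beta_1$ has rank $d$. By \eqref{stat} and the Eckart--Young theorem, it is the unique best approximation of rank at most $d$ to $\beta_1+G/\lambda$. For $\xi'\in\cK\cap\Xi_d$, strong concavity gives
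\[
Q(\xi')-Q(\xi)\le-\frac\lambda2\Bigl\{\|\beta_1'-\beta_1-G/\lambda\|^2-\|G/\lambda\|^2+\|\nu'-\nu\|^2\Bigr\},
\]
which is negative unless $\xi'=\xi$. Outside $\cK$ we have $Q<Q(\xi^\circ)\le Q(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
By Condition~\ref{reg}, $M$ is twice continuously differentiable. Its Hessian is negative definite, because $\nabla^2\psi$ and $\var(X)$ are non-singular, and $\nabla M(\xi_0)=0$.

The difference $M(\xi_0)-M(\xi)$ is the mean of a Kullback--Leibler divergence. Extended by $+\infty$ outside $\Xi$, the divergence is non-negative and lower semicontinuous in $\xi$, since cumulant functions are lower semicontinuous. By Fatou's lemma, the upper level sets of $M$ are closed in the ambient space. They are bounded, because $M$ is concave with a unique maximiser. So they are compact subsets of $\Xi$.

Take $P=P_{\cH(\cB)}$, which has rank at most $d$, and any $\xi^\circ=(0,\nu^\circ)$. Let $\cK_0=\{M\ge M(\xi^\circ)-1\}$, and let $\cK$ be the convex hull of $\cK_0$ and its image under $\xi\mapsto\xi P$. Then $M$ satisfies Condition~\ref{CK}.

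Let $\mu_\xi(X)$ consist of the first $k_1$ coordinates of $\nabla\psi(\eta_X)$ at the parameter $\xi$. For $Q=M$,
\begin{equation}\label{popgrad}
G(\xi P)(I-P)=\E\bigl[\{\mu_{\xi_0}(X)-\mu_{\xi P}(X)\}X_1^T(I-P)\bigr].
\end{equation}
The term in braces is a function of $V_{\cH(\cB)}$, so \eqref{popgrad} vanishes by \eqref{lc}. Now \eqref{bound} shows that $\xi_0$ is the only local maximiser of $M$.

By the uniform law of large numbers [van der Vaart (2000, Example 19.8)], $M_n$ and its first two derivatives converge uniformly on $\cK$, almost surely. Eventually $M_n<M_n(\xi^\circ)$ on the boundary of $\cK_0$, and hence, by concavity, outside $\cK_0$. So $M_n$ eventually satisfies Condition~\ref{CK} with the same $\cK$ and with fixed $\lambda$ and $\Lambda$.

Let $G_n$ be the gradient of $M_n$ in $\beta_1$, and let $e_n=\sup_{\cK}\|\nabla^2M_n-\nabla^2M\|_{\op}$, which tends to zero. The mean value inequality for $\nabla M_n-\nabla M$ gives
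\[
\|G_n(\xi P)(I-P)\|\le\|\nabla M_n(\xi_0)\|+e_n\|\xi-\xi_0\|,\qquad\xi\in\cK .
\]
By \eqref{bound}, all local maximisers eventually satisfy $\|\xi-\xi_0\|\le C\|\nabla M_n(\xi_0)\|$ for a constant $C$. The score at $\xi_0$ has mean zero and finite covariance $-\nabla^2M(\xi_0)$, which gives both convergence statements. If $d=\dim\cB$, then $\sigma_d(\beta_{01})>0$, and eventually every local maximiser satisfies \eqref{unique}.
\end{proof}

\medskip

Part (ii) needs three lemmas. The plan is to find a convex function $\psi$ for which the best fit, with the first natural parameter forced to zero, already uses all $d$ available directions. A kink in $\psi$ then makes it locally optimal to leave that parameter at zero. Finally we approximate by a cumulant function.

Write $V=V_{\cB}$ and $d_0=\dim\cB$. Let $\cA$ be the space of affine functions of $X$, with the $L^2$ norm, and let $\lin$ be the $L^2$ projection onto $\cA$. For $f\in\cA$, let $c(f)=\E(fX_1)$ be the coefficient of $X_1$. Let $\cA_{\cB}$ be the subspace of linear functions of $V$. A parameter is now a vector $\eta\in\cA^j$, and the rows of its matrix $\beta_1$ are $c(\eta_1),\ldots,c(\eta_j)$.

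Put $\Phi(f)=\E(e^{\mathrm if}X_1)$. This function is continuous on $\cA$, and real analytic under Condition~\ref{conv}(b). By uniqueness of Fourier transforms,
\begin{equation}\label{fourier}
\cS\text{ satisfies \eqref{lc}}\iff(I-P_{\cS})\Phi(f)=0\ \text{ whenever }c(f)\in\cS .
\end{equation}
The three lemmas are stated under the hypotheses of Theorem~\ref{main}(ii).

\begin{lemma}\label{index}
There is $S\in\cA_{\cB}$, with $u=c(S)\ne0$, such that
\begin{enumerate}
\item[(a)] $(I-P_{\cB})\Phi(S)\neq0$;
\item[(b)] $\pr(S=0,\ V\ne0)=0$;
\item[(c)] $\gamma(f):=\E\{|f|-f\,\sign(S)\}>0$ for every non-zero $f\in\cA$ with $c(f)\perp u$, where $\sign(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\dim\cH(\cB)>d_0$, $\cB$ does not satisfy \eqref{lc}. So (a) holds on a non-empty open subset of $\cA_{\cB}$, and almost everywhere if $\Phi$ is analytic. By Fubini's theorem, (b) holds for almost every $S$.

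Property (c) holds whenever $S=u^TX_1$ with $u\neq0$. Indeed, $\gamma(f)=0$ implies that $fS\ge0$ and that $f=0$ on $\{S=0\}$. Since $\E(fS)=c(f)^Tu=0$, it follows that $f=0$. This settles the case $r=p$, without analyticity.

If $r<p$, Condition~\ref{conv}(a) and Fubini's theorem give $u_0\in\cB$ with $\pr(u_0^TX_1=0)=0$. As $S\to u_0^TX_1$, $\sign(S)$ converges almost surely, so $\gamma$ converges uniformly on the unit sphere of $\cA$. By compactness, (c) holds for all $S$ near $u_0^TX_1$. Almost every such $S$ also satisfies (a) and (b).
\end{proof}

Call a subspace $\cR\subset\real^r$ \emph{blind} if $\gamma(f)>0$ for all non-zero $f\in\cA$ with $c(f)\in\cR$. By compactness, blindness is an open property among subspaces of a given dimension. It passes to smaller subspaces. The hyperplane $u^\perp$ is blind, and no blind subspace contains $u$, because $\gamma(S)=0$.

Let $\mathcal C_j$ be the class of twice continuously differentiable functions on $\real^j$ whose Hessian lies between two positive multiples of the identity. For $\psi\in\mathcal C_j$ and $\eta^0\in\cA^j$ put
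\begin{equation}\label{L}
L_\psi(\eta)=\E\{\psi(\eta)-\eta^T\nabla\psi(\eta^0)\},\qquad\eta\in\cA^j .
\end{equation}
When $\psi$ is a cumulant function, this is $-M$ for the true parameter $\eta^0$. The \emph{pinned fit} is the unique minimiser $\eta^*$ of $L_\psi$ subject to $\eta_1=0$. It is characterised by
\begin{equation}\label{score}
\lin\{\partial_l\psi(\eta^*)-\partial_l\psi(\eta^0)\}=0,\qquad l=2,\ldots,j .
\end{equation}
Call $(\eta^0,\eta^*)$ \emph{attainable} if $\eta^*$ is a limit of pinned fits for $\eta^0$, along some sequence of functions in $\mathcal C_j$.

\begin{lemma}\label{extend}
Let $(\eta^0,\eta^*)$ be attainable and $a\in\cA$. Let $g:\real^j\to\real$ be smooth and bounded, with bounded first and second derivatives. Put $\pi=\lin\{g(\eta^0)-g(\eta^*)\}$. Then $\bigl((\eta^0,a),(\eta^*,a+\pi)\bigr)$ is attainable.
\end{lemma}

\begin{proof}
Since $\pi$ is continuous in $\eta^*$, we may assume that $\eta^*$ is the pinned fit for some $\psi\in\mathcal C_j$. Set
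\[
\psi_\delta(\eta,y)=\psi(\eta)+\tfrac12\delta^2y^2+\delta g(\eta)\sin(\delta y).
\]
In the variables $(\eta,\delta y)$, the Hessian of the last term is uniformly $O(\delta)$. So $\psi_\delta\in\mathcal C_{j+1}$ for small $\delta>0$. Let $(\eta^\delta,y^\delta)$ be its pinned fit for $(\eta^0,a)$.

Comparing the equations \eqref{score} for $\psi_\delta$ and $\psi$ gives $\lin\{\partial_l\psi(\eta^\delta)-\partial_l\psi(\eta^*)\}=O(\delta)$ for $2\le l\le j$. Take inner products with $\eta^\delta_l-\eta^*_l$ and sum over $l$. Strong convexity then gives $\eta^\delta-\eta^*=O(\delta)$. The last equation for $\psi_\delta$, divided by $\delta^2$, is
\[
y^\delta=a+\lin\{g(\eta^0)\cos(\delta a)-g(\eta^\delta)\cos(\delta y^\delta)\}.
\]
Hence $y^\delta$ is bounded in $\cA$, and $y^\delta\to a+\pi$ by dominated convergence.
\end{proof}

\begin{lemma}\label{chain}
There are $\psi\in\mathcal C_{d+1}$ and $\eta^0\in\cA^{d+1}$, with $\eta^0_1=S$ and row space $\cB$, whose pinned fit has a blind row space of dimension $d$.
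\end{lemma}

\begin{proof}
Let $u_2,\ldots,u_{d_0}$ be a basis of $\cB\cap u^\perp$, and put $U_l=u_l^TX_1$. For $i=0,\ldots,d-d_0+1$ we construct attainable pairs
\[
\eta^0=(S,U_2,\ldots,U_{d_0},a_1,\ldots,a_i),\qquad
\eta^*=(0,U_2,\ldots,U_{d_0},a_1+\pi_1,\ldots,a_i+\pi_i),
\]
with $a_l\in\cA_{\cB}$, that have two properties. First, $\cH_i=\cB+\spn\{c(\pi_1),\ldots,c(\pi_i)\}$ has dimension $d_0+i$. This implies that the row space $\cR_i$ of $\eta^*$ has dimension $d_0+i-1$. Second, $\cR_i$ lies in a blind hyperplane. For $i=0$, take $\psi(\eta)=\|\eta\|^2/2$ and the hyperplane $u^\perp$.

Each step applies Lemma~\ref{extend} with $g(\eta)=\cos(t^T\eta)$ or $\sin(t^T\eta)$. Then $c(\pi_{i+1})$ is the real or imaginary part of $\Phi(t^T\eta^0)-\Phi(t^T\eta^*)$. The first property can therefore be maintained provided that
\begin{equation}\label{go}
(I-P_{\cH_i})\{\Phi(t^T\eta^0)-\Phi(t^T\eta^*)\}\ne0\quad\text{for some }t .
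\end{equation}
For $i=0$ this holds with $t=(1,0,\ldots,0)$, by Lemma~\ref{index}(a) and $\Phi(0)=0$.

Suppose now that $i\geq1$, that $\pi_i$ has been chosen, and that $a_i$ remains to be chosen. Let $\mathcal N$ be a blind hyperplane containing $\cR_{i-1}$. Since $u\notin\mathcal N$, some multiple $a$ of $S$ has $c(a+\pi_i)\in\mathcal N$. This vector is not in $\cR_{i-1}$. So for all $a_i$ in a neighbourhood of $a$, the space $\cR_i$ lies in a hyperplane close to $\mathcal N$, which is blind. If $i=d-d_0+1$, take any such $a_i$.

If $i\le d-d_0$, we claim that some such $a_i$ satisfies \eqref{go}. If not, analyticity shows that the left side of \eqref{go} vanishes for all $t$ and all $a_i\in\cA_{\cB}$. Take $t=(s,0,\ldots,0,t_1,\ldots,t_i)$ with $t_i\ne0$. As $a_i$ varies, $b=\sum_lt_la_l$ ranges over $\cA_{\cB}$. Writing $\Phi_\perp=(I-P_{\cH_i})\Phi$, we obtain
\begin{equation}\label{ident}
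\Phi_\perp(b+sS)=\Phi_\perp\Bigl(b+\sum_lt_l\pi_l\Bigr)\qquad\text{for all }b\in\cA_{\cB}\text{ and all }s,t_1,\ldots,t_i,
\end{equation}
where the case $t_i=0$ follows by continuity.

Let $\zeta=\E\{(I-P_{\cH_i})X_1\mid V\}$. Differentiating \eqref{ident} at $s=0$ gives $\E(e^{\mathrm ib}S\zeta)=0$ for all $b$, so $S\zeta=0$. By Lemma~\ref{index}(b), $\zeta=0$ outside $\{V=0\}$. It is constant on that event and has mean zero, so $\zeta=0$. Thus the left side of \eqref{ident} vanishes, and so does the right side. Up to additive constants, the functions $b+\sum_lt_l\pi_l$ exhaust all $f$ with $c(f)\in\cH_i$. By \eqref{fourier}, $\cH_i$ satisfies \eqref{lc}. This is impossible, because $\cH_i\supset\cB$ and $\dim\cH_i\le d<\dim\cH(\cB)$. The claim follows.

The final pair has $d+1$ coordinates and a blind row space of dimension $d$. Any pinned fit close enough to its $\eta^*$ has the same property. When $d=d_0$ the claim is never used, so this proof needs no analyticity.
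\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Take $\psi$ and $\eta^0$ from Lemma~\ref{chain}, with pinned fit $\eta^*$. Since $\eta^*_1=0\neq S$, we have $\eta^*\ne\eta^0$.

Choose a small closed ball $\cO$ around $\eta^*$ that excludes $\eta^0$. On $\cO$ the last $d$ rows are linearly independent and span a space close to the blind row space of $\eta^*$. On $\cO\cap\Xi_d$ the first row must lie in their span. By compactness and positive homogeneity of $\gamma$, there is $c>0$ with $\gamma(\eta_1)\ge c\|\eta_1\|$ on $\cO\cap\Xi_d$, if $\cO$ is small enough.

By \eqref{score} and strong convexity, there are $C,\lambda>0$ with
\[
L_\psi(\eta)\ge L_\psi(\eta^*)-C\|\eta_1\|+\lambda\|\eta-\eta^*\|^2 .
\]
Put $\kappa=C/c$. The function $L(\eta)=L_\psi(\eta)+\kappa\gamma(\eta_1)$ then satisfies
\begin{equation}\label{trap}
L(\eta^*)<\min\{L(\eta):\eta\in\partial\cO\cap\Xi_d\}.
\end{equation}

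Let $\varphi(\eta)=\psi(\eta)+\kappa(\eta_1^2+\epsilon^2)^{1/2}$. As $\epsilon\to0$, $L_\varphi\to L$ uniformly on $\cO$. Fix $\epsilon>0$ so that $L_\varphi$ satisfies \eqref{trap}.

Let $\ell_1,\ell_2,\ldots$ be the affine functions tangent to $\varphi$ at a dense sequence of distinct points, and set
\[
\psi_N(\eta)=\log\sum_{i=1}^N\exp\{N\ell_i(\eta)\}.
\]
This is the cumulant function of the family on $\{1,\ldots,N\}$ with $T(i)=N\nabla\ell_i$ and $h(i)=\exp\{N\ell_i(0)\}$. Since $\nabla\varphi$ is continuous and onto, these values of $T$ affinely span $\real^{d+1}$ for large $N$. So $\nabla^2\psi_N$ is positive definite.

We have $\max_{i\le N}\ell_i\le\psi_N/N\le\varphi+(\log N)/N$. Hence $\psi_N/N\to\varphi$ pointwise, and the gradients converge as well [Rockafellar (1970, Theorem 25.7)]. The same bounds give $|\psi_N(\eta)|/N\le C'(1+\|\eta\|^2)$, and convexity then gives $\|\nabla\psi_N(\eta)\|/N\le C''(1+\|\eta\|)$. Define $L_{\psi_N}$ by \eqref{L}. By dominated convergence, $L_{\psi_N}/N\to L_\varphi$ pointwise. These functions are convex, so the convergence is uniform on $\cO$ [Rockafellar (1970, Theorem 10.8)].

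Fix a large $N$. In this family, with true parameter $\eta^0$, the function $-M=L_{\psi_N}$ satisfies \eqref{trap}. The maximum of $M$ over $\cO\cap\Xi_d$ is thus attained in the interior of $\cO$, at a point of rank $d$. Since $M_n\to M$ uniformly on $\cO$ almost surely, the same eventually holds for $M_n$.

Moreover, on a fixed neighbourhood of $\eta^*$ in $\Xi_d$, $M_n$ eventually exceeds its maximum over $\partial\cO\cap\Xi_d$. The segment joining two successive iterates of the algorithm lies in $\Xi_d$, and by concavity $M_n$ does not fall below its starting value along it. An algorithm started in that neighbourhood therefore never crosses $\partial\cO$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{ell}]
A standardised elliptical vector is spherical, so every subspace satisfies \eqref{lc}, and Theorem~\ref{main}(i) applies. Conversely, suppose there are no spurious maxima. By Theorem~\ref{main}(ii), every subspace of dimension $d$ satisfies \eqref{lc}. A line is the intersection of the $d$-dimensional subspaces that contain it, and $\cE$ is monotone, so every line satisfies \eqref{lc}. That is, $\E(v^TX\mid u^TX)=0$ for all non-zero $u$ and all $v\perp u$. By the theorem of Eaton (1986), this property characterises spherical distributions.
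\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
Constants depend only on the family and on $R$. Put $k=k_1$, $P=P_{\cS}$ and $\widetilde X=(1,X)$. Regard $\xi$ as a $k\times(p+1)$ matrix, so that $\eta_X=\xi\widetilde X$. The first three derivatives of $\psi$ are bounded. We use three events, each of probability at least $1-e^{-t}/3$ when $n\ge C(p+t)$.

\emph{Upper curvature.} The sample second moment matrix of $X$ has norm at most $2$ [Vershynin (2018, Theorem 4.6.1)]. Hence $-\nabla^2M_n\le\Lambda I$ everywhere, for a constant $\Lambda$.

\emph{Lower curvature.} A matrix $D$ with $\|D\|=1$ has a row of norm at least $k^{-1/2}$. The Paley--Zygmund inequality gives $c_0>0$ with $\pr\{\|D\widetilde X\|_\infty\ge(4k)^{-1/2}\}\ge3c_0$. If $\|\xi\|\le a$, Markov's inequality gives $\pr\{\|\xi\widetilde X\|_\infty>ac_0^{-1/2}\}\le c_0$. The events
\[
\{\|D\widetilde X\|_\infty\ge(4k)^{-1/2},\ \|\xi\widetilde X\|_\infty\le ac_0^{-1/2}\}
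\]
are Boolean combinations of $4k$ half-spaces, and so form a class of VC dimension at most $Cp$. Their empirical frequencies are uniformly within $c_0$ of their probabilities [Vershynin (2018, Theorem 8.3.23), with the bounded differences inequality]. Thus, for all $a>0$ at once,
\[
-\nabla^2M_n(\xi)\ge\lambda(a)I\quad\text{for }\|\xi\|\le a,\qquad
\lambda(a)=\frac{c_0}{4k}\min_{\|\eta\|_\infty\le ac_0^{-1/2}}\lambda_{\min}\{\nabla^2\psi(\eta)\}.
\]
Put $\lambda_1=\lambda(R+1)$, $R_1=2R+1+2\Lambda R^2/\lambda_1$ and $\cK=\{\|\xi\|\le R_1\}$.

\emph{Gradient.} For $\xi\in\cK$ and $\|D\|\le1$, let $f_{\xi,D}=\{T(Y)-\nabla\psi(\xi\widetilde X)\}^TD\widetilde X$. Then $f_{\xi,0}=0$. The difference $f_{\xi,D}-f_{\xi',D'}$ has sub-exponential norm at most $C(\|\xi-\xi'\|+\|D-D'\|)$, because a product of two sub-Gaussian variables is sub-exponential. The index set has $2^{-j}$-nets with at most $e^{Cjp}$ points, for $j\geq1$. Link each point of the $j$th net to a nearest point of the previous one, starting from the origin. By Bernstein's inequality, outside an event of probability $2^{-j}e^{-t}/3$, the centred empirical means of all links at level $j$ are at most
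\[
C2^{-j}\bigl\{\sqrt{j(p+t)/n}+j(p+t)/n\bigr\}.
\]
Summing over $j$ gives
\begin{equation}\label{grad}
\sup_{\cK}\|\nabla M_n-\nabla M\|\le C\sqrt{(p+t)/n}.
\end{equation}

We now work on the intersection of the three events. By \eqref{grad} we may assume $\|\nabla M_n(\xi_0)\|\le\lambda_1/4$. Strong concavity on the unit ball around $\xi_0$, and concavity beyond it, give
\[
M_n(\xi_0)-M_n(\xi)\ge\lambda_1\|\xi-\xi_0\|/4\qquad\text{for }\|\xi-\xi_0\|\ge1 .
\]
On the other hand, $M_n(\xi_0)-M_n(0)\le\lambda_1R/4+\Lambda R^2/2$. Hence $\{M_n\ge M_n(0)\}\subset\cK$, and Condition~\ref{CK} holds with $\xi^\circ=0$ and $\lambda=\lambda(R_1)$.

Formula \eqref{popgrad} holds for the present $P$. The function $F=\mu_{\xi_0}-\mu_{\xi P}$ in it is a bounded function of $V_{\cS}$. Conditioning on $V_{\cS}$ and applying the Cauchy--Schwarz inequality to each row bounds the norm of \eqref{popgrad} by $C\Delta(\cS)$. The conclusions now follow from \eqref{grad} and Proposition~\ref{det}.

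Finally, let $r=p$ and let the predictors be independent. For a variable $W$ with mean zero and variance one, Taylor's theorem at zero gives
\[
|\E\{Wf(W)\}-\E f'(W)|\le\|f''\|_\infty(\E|W|^3/2+\E|W|).
\]
Apply this to $F$ in each coordinate, conditionally on the others. For $\xi\in\cK$,
\[
\|\partial_j^2F\|\le C(\|\beta_{01}e_j\|^2+\|\beta_1Pe_j\|^2)\le C'P_{jj}.
\]
So $\E(FX^T)$ differs from the expected Jacobian of $F$ by at most $C(\sum_jP_{jj}^2)^{1/2}$ in norm. The rows of that Jacobian lie in $\cS$, which gives the required bound on \eqref{popgrad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{se}]
(i) The linear functions $\ell$ in question are exactly those that vanish on $\cT_{\row}$. Let $\mathcal U$ be the $J$-orthogonal complement of $\cT_0$ in $\cT_{\col}$. The variance of $\ell$ associated with a subspace is the supremum of $\ell(z)^2/\|z\|_J^2$ over that subspace. The conditional and true variances are therefore
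\[
\sup_{z\in\mathcal U\setminus\{0\}}\frac{\ell(z)^2}{\|z\|_J^2}
\qquad\text{and}\qquad
\sup_{z\in\mathcal U\setminus\{0\}}\frac{\ell(z)^2}{\|z\|_J^2-\|\Pi_{\row}z\|_J^2}.
\]
The eigenvalues of the second denominator relative to the first lie in $[1-\rho,1]$, and the smallest equals $1-\rho$. Since $\mathcal U\cap\cT_{\row}=\{0\}$, every linear function on $\mathcal U$ is the restriction of some $\ell$. This proves the first statement, and the second is symmetric.

(ii) We have $\cT_{\col}=\cT_0\oplus\mathcal U'$, where $\mathcal U'$ consists of the $z\in\cT_{\col}$ with $z_\nu=0$ and $z_{\beta_1}P_{\cB}=0$. For $z\in\mathcal U'$ and $z'\in\cT_{\row}$, $z^TJz'$ is the mean of the inner product of $z_{\beta_1}X_1$ with a function of $V_{\cB}$. It vanishes by \eqref{lc}. Hence $\mathcal U'=\mathcal U$ and $\rho=0$.

(iii) Let $U\in\real^d$ and $Z\in\real^{r-d}$ be the coordinates of $X_1$ in orthonormal bases of $\cB$ and $\cB^\perp$, and identify $V$ with $(U,X_2)$. Take $k_1=d+1$, $k_2=0$ and $\beta_{01}X_1=AU$. The rows of $A$ are $A_j=\tau e_j$ for $j\le d$ and $A_{d+1}=\theta$, where $\tau\neq0$ and $\theta_1\neq0$. The vector $b=(-\theta/\tau,1)$ satisfies $\sum_jb_jA_j=0$.

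Regard a direction as a vector $(f_1,\ldots,f_{d+1})$ of affine functions. Suppose that the inner product has the form $\sum_j\E\{\omega_j(V)f_jf_j'\}$ with positive weights $\omega_j$. Let $R_j$ be the coefficient matrix of $U$ in the $\omega_j$-weighted least squares regression of $Z$ on $(1,U,X_2)$. We claim that
\begin{equation}\label{RR}
\rho=0\quad\text{implies}\quad R_{d+1}=R_1 .
\end{equation}
Given $y\in\real^d$, let $f_j$ be the affine function of $V$ with $\E\{\omega_jf_j(1,X_2)\}=0$ and $\E(\omega_jf_jU)=b_jy$. Then $f\in\cT_{\row}$ and $\E(\omega_jf_jZ)=b_jR_jy$. An element of $\cT_{\col}$ has coordinates $A_j^T(D_UU+D_ZZ)$, plus affine functions of $X_2$, for some matrices $D_U$ and $D_Z$. Its inner product with $f$ is $\sum_jb_jA_j^TD_ZR_jy$. This is zero when $D_Z=0$, so $f\perp\cT_0$. If $\rho=0$, it must then be zero for all $D_Z$, that is, $\sum_jb_jA_j(R_jy)^T=0$. The first row of this equation is $\theta_1\{(R_{d+1}-R_1)y\}^T=0$, which proves \eqref{RR}.

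For the first assertion, take $\tau=1$ and the cumulant function
\[
\psi(\eta)=\tfrac12\sum_{j\le d}\eta_j^2+\tfrac12N\eta_{d+1}^2+\log(1+e^{\eta_{d+1}}),
\]
in which the last response is the sum of a normal and a Bernoulli variable. Let the true value of $\eta_{d+1}$ be $\alpha+\vartheta^TV$, where $\vartheta=(\theta,\theta')$. Then $\omega_1=1$, so $R_1=0$. Also $\omega_{d+1}=N+w(\alpha+\vartheta^TV)$, where $w$ is the logistic density.

As $N\to\infty$, $NR_{d+1}\to\E\{w(\alpha+\vartheta^TV)ZU^T\}$. By \eqref{RR} this limit is zero for all $\alpha$. Multiply by $e^{-\mathrm i\alpha}$ and integrate over $\alpha$. The Fourier transform of $w$ at $1$ is $\pi/\sinh\pi\neq0$, so $\E(e^{\mathrm i\vartheta^TV}ZU^T)=0$. This holds whenever $\theta_1\neq0$, and by continuity for all $\vartheta$. Hence $\E(Z\mid V)=0$ outside $\{U=0\}$. Under Condition~\ref{conv}(a), either that event is null, or $V=U$ and we use $\E Z=0$. In both cases $\E(Z\mid V)=0$, which is \eqref{lc}.

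For the second assertion, take log odds $\alpha+A_j^TU$ with $\tau$ and $\theta$ small, and let $\alpha\to-\infty$. By dominated convergence, $e^{-\alpha}J$ tends to the inner product with weights $\omega_j=\exp(A_j^TU)$. The two projections are continuous in the inner product and unaffected by its scale, so they commute in the limit.

Write $R(\theta)$ for the regression coefficient under the weight $\exp(\theta^TU)$. By \eqref{RR}, $R(\theta)=R(\tau e_1)$. Letting $\tau\to0$ gives $R(\theta)=R(0)=0$ for all small $\theta$. Thus $Z$ and $U$ are uncorrelated under the tilted law. Their tilted covariance is the derivative in $\theta$ of the tilted mean of $Z$, so this mean stays equal to zero. Hence $\E\{Z\exp(\theta^TU)\}=0$ near $\theta=0$, and $\E(Z\mid U)=0$ by uniqueness of Laplace transforms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{alg}]
Use $P=P_{\cB}$ and the set $\cK$ from the proof of Theorem~\ref{main}(i). Every step maximises over a set containing $\xi^\circ$, so its result lies in $\cK$, both for $M$ and eventually for $M_n$.

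Let $\xi_A$ be the result of the column step for $M$. It satisfies the first equation in \eqref{stat}, which is the only one used for \eqref{step1}. Since \eqref{popgrad} vanishes, the rows of $\xi_A$ lie in $\cB$. They span $\cB$, because the rank is $d$. The row step then maximises $M$ over a set containing $\xi_0$, and returns $\xi_0$.

For $M_n$, strong concavity places the result of the first column step within distance
\[
\|\nabla M_n(\xi_A)-\nabla M(\xi_A)\|/\lambda=O_p(n^{-1/2})
\]
of $\xi_A$. The projection onto its row space is therefore $P_n=P+O_p(n^{-1/2})$.

If a step maximises over a set containing a point $\xi'=\xi_0+O_p(n^{-1/2})$, its result $\xi''$ satisfies $\|\xi''-\xi'\|\le\|\nabla M_n(\xi')\|/\lambda=O_p(n^{-1/2})$. Taking $\xi'=\xi_0P_n$ proves the claim for the first sweep. The same bound applies to each later step.

For any sequence $\xi=\xi_0+O_p(n^{-1/2})$,
\[
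\nabla M_n(\xi)=\nabla M_n(\xi_0)-J(\xi-\xi_0)+o_p(n^{-1/2}).
\]
A later column step from $\xi'$ moves in a subspace that converges in probability to $\cT_{\col}$. Its first order condition therefore gives
\[
\xi''-\xi'=\Pi_{\col}\{J^{-1}\nabla M_n(\xi_0)-(\xi'-\xi_0)\}+o_p(n^{-1/2}).
\]
This also applies to the fixed point $\xires$. Subtracting,
\[
\xi''-\xires=(I-\Pi_{\col})(\xi'-\xires)+o_p(n^{-1/2}),
\]
and likewise for a row step with $\Pi_{\row}$.

Near $\xi_0$, $\Xi_d$ is a smooth manifold with tangent space $\cT$. The difference between the result of the first sweep and $\xires$ is thus within $O_p(n^{-1})$ of $\cT$. By Theorem~\ref{se}(ii) the two projections commute, so $(I-\Pi_{\row})(I-\Pi_{\col})$ vanishes on $\cT$. The second sweep therefore ends at $\xires+o_p(n^{-1/2})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{And} Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Ann. Math. Statist.} 22, 327--351.

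\bibitem{BH} Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks} 2, 53--58.

\bibitem{Bura} Bura, E., Duarte, S., Forzani, L., Smucler, E. and Sued, M. (2017). Asymptotic theory for maximum likelihood estimates in reduced-rank multivariate generalised linear models. arXiv:1710.04349.

\bibitem{CL} Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. \emph{Ann. Statist.} 30, 455--474.

\bibitem{Deu} Deutsch, F. (2001). \emph{Best Approximation in Inner Product Spaces}. Springer.

\bibitem{Eat} Eaton, M. L. (1986). A characterization of spherical distributions. \emph{J. Multivariate Anal.} 20, 272--276.

\bibitem{GA} Greenberg, L. and Avron, H. (2025). Higher order reduced rank regression. arXiv:2503.06528.

\bibitem{HLB} Ha, W., Liu, H. and Barber, R. F. (2020). An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM J. Optim.} 30, 2927--2955.

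\bibitem{Li} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.

\bibitem{LD} Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17, 1009--1052.

\bibitem{Roc} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem{She} She, Y. (2013). Reduced rank vector generalized linear models for feature extraction. \emph{Stat. Interface} 6, 197--209.

\bibitem{Smy} Smyth, G. K. (1996). Partitioned algorithms for maximum likelihood and other non-linear estimation. \emph{Stat. Comput.} 6, 201--216.

\bibitem{TKB} Trager, M., Kohn, K. and Bruna, J. (2020). Pure and spurious critical points: a geometric study of linear networks. \emph{International Conference on Learning Representations}.

\bibitem{vdV} van der Vaart, A. W. (2000). \emph{Asymptotic Statistics}. Cambridge University Press.

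\bibitem{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem{YH} Yee, T. W. and Hastie, T. J. (2003). Reduced-rank vector generalized linear models. \emph{Stat. Model.} 3, 15--41.

\bibitem{ZBL} Zhang, H., Bi, Y. and Lavaei, J. (2021). General low-rank matrix optimization: geometric analysis and sharper bounds. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem{Zha} Zhang, R. Y. (2022). Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789.

\end{thebibliography}

\end{document}
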